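# On the order of convergence of an augmented Lagrangian SQP method for parabolic control problems without strong regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method and its augmented Lagrangian variant for the heat equation with a nonlinear boundary condition in $n$ space dimensions. The admissible controls form an arbitrary convex set, bounded in $L^\infty$ and closed in $L^2$. A second order sufficient condition is assumed, but strong regularity is not. Both methods converge locally in the energy norm. The R-order is at least $\min\{2,1+2/n\}$ without augmentation, and at least $(1+\sqrt{1+8/n})/2$ for a fixed positive penalty parameter. Whenever these numbers are less than two, they are attained in a Stefan–Boltzmann problem whose initial temperature is controlled under box constraints and one integral constraint. Thus, for $n=2$, the standard method is always locally quadratically convergent, while the augmentation can lower the order to the golden ratio. If the initial temperature is not controlled and $n\le3$, both methods converge locally quadratically for every such admissible set.

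**Key words.** Augmented Lagrangian SQP method, order of convergence, convex control constraints, two-norm discrepancy, strong regularity, semilinear parabolic equation.

**AMS subject classifications.** 49M15, 49K20, 90C55

## 1. Introduction

We are concerned with the problem

$$
\text{(P)}\qquad\text{Minimize } f(y,u)=\frac12\|y(T)-y_T\|^2+\frac\kappa2\|u\|^2+\langle a_u,u\rangle-\int_\Sigma a_y\,y
$$

subject to $u=(u_Q,u_\Omega,u_\Sigma)\in U_{ad}$ and

$$
y_t-\Delta y=d+u_Q\ \text{ in }Q,\qquad y(0)=a+u_\Omega\ \text{ in }\Omega,\qquad \partial_\nu y+y+\varphi(y)=b+u_\Sigma\ \text{ on }\Sigma .
$$

Here $\Omega\subset\mathbb R^n$ has boundary $\Gamma$, $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, and the norms are those of $L^2$. The set $U_{ad}$ is convex, bounded in $L^\infty$ and closed in $L^2$. The model nonlinearity is $\varphi(y)=|y|^3y$.

Arada, Raymond and Tröltzsch [3] introduced an augmented Lagrangian SQP method (ALSQP method) for a class of problems containing (P). It uses a new variable $z=\varphi(y)$ and penalizes only this equation, with a parameter $\alpha$. The case $\alpha=0$ is the standard SQP method. By [3, Theorems 5.11 and 5.12], a second order sufficient condition together with strong regularity [14] of the non-augmented optimality system gives quadratic convergence for every $\alpha$. Their theory admits general convex sets $U_{ad}$, but strong regularity is verified only for box constraints. A single additional linear constraint can destroy it. We therefore ask: *does the augmented method still converge without strong regularity, and does it still inherit the rate of the standard method?*

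In finite dimensions, Bonnans [4] showed that the SQP method does not need strong regularity. In function spaces, quadratic convergence is known under smoothness in the norm in which the problem is stable; see Alt [1], Ito and Kunisch [11] for augmented methods, and Feng and Zhang [10] for a recent account. For parabolic problems, the results of Tröltzsch [15] and of Casas and Mateos [6], [7] reach $L^\infty$ through the pointwise projection formula for box constraints. The latter authors assume no-gap second order conditions and strict complementarity. Closest to our positive results is the work of Alt and Malanowski [2] on superlinear convergence under the two-norm discrepancy, with applications to ordinary differential equations. Interpolation between an $L^2$ estimate and a uniform bound in a stronger norm is also a known device, see [9]. We are not aware of earlier sharp orders for general convex sets, nor of an example in which the augmentation lowers the order.

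Under the second order sufficient condition alone, we prove local convergence in the energy norm with at least the following R-orders (Theorem 4.1 and Corollary 4.2).

| | $n=1$ | $n=2$ | $n=3$ | $n\ge2$ |
|---|---|---|---|---|
| $\alpha=0$ | $2$ | $2$ | $5/3$ | $1+2/n$ |
| $\alpha>0$ | $2$ | $1.618\ldots$ | $1.457\ldots$ | $(1+\sqrt{1+8/n})/2$ |

Every entry below two is attained, from open sets of starting points arbitrarily close to the solution (Theorem 5.1). Hence the augmented method does not inherit the rate of the standard one if $n\ge2$, however small the fixed parameter $\alpha>0$ is. The example uses an initial control and an integral constraint with an unbounded $L^2$ weight. For prescribed initial data and $n\le3$, both methods converge quadratically for every $U_{ad}$ (Theorem 4.3). We do not determine the best order for prescribed initial data and $n\ge4$.

The loss is caused by the residual $\varphi(y_k)-z_k$, which the augmentation adds to the multiplier in the Hessian. This residual is comparable to the square of the previous step. Without strong regularity it may stay large on a shrinking set, and the errors then follow a recursion of secant type.

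Section 2 contains the assumptions and the linear estimates. In Section 3 we describe the method and derive its error equations. Convergence is proved in Section 4, and the example is analyzed in Section 5.

## 2. General assumptions and optimality conditions

We set $U=L^\infty(Q)\times L^\infty(\Omega)\times L^\infty(\Sigma)$ and let $U_2$ be the corresponding product of $L^2$ spaces. We assume:

**(A1)** $\Omega$ is a bounded domain of class $C^2$, $T>0$, $\kappa>0$, and the data $d,a,b,y_T,a_y,a_u$ are essentially bounded.

**(A2)** $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and locally of class $C^{2,1}$.

**(A3)** $U_{ad}$ is nonempty, convex, bounded in $U$ and closed in $U_2$.

*Notation.* The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $U_2$ or $L^2(\Omega)$. The norm of $L^s(\Sigma)$ is $\|\cdot\|_s$, and those of $L^s(Q)$ and $L^s(\Omega)$ are $\|\cdot\|_{s,Q}$ and $\|\cdot\|_{s,\Omega}$. Solutions are weak solutions in the usual space $W(0,T)$. We write $\hat p=(p,p(0),p|_\Sigma)$ and

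$$\|\eta\|_V=\sup_t\|\eta(t)\|+\|\nabla\eta\|_{2,Q}.$$

The letters $c,C$ denote generic positive constants. Throughout,

$$
\theta=\frac2n,\qquad q=2+\theta,\qquad\text{so that}\qquad \frac1{q'}=\frac1q+\frac1{n+1},\qquad\frac q{n+1}=\theta, \tag{2.1}
$$

where $q'$ is the conjugate exponent. We shall use the imbeddings [12, Chapter II, §3]

$$\|\eta\|_q+\|\eta\|_{2+4/n,Q}\le C\|\eta\|_V. \tag{2.2}$$

For $0\le\beta\in L^\infty(\Sigma)$ and $v\in U_2$, let $S_\beta v$ be the solution of

$$\eta_t-\Delta\eta=v_Q,\qquad\eta(0)=v_\Omega,\qquad\partial_\nu\eta+\beta\eta=v_\Sigma .$$

**LEMMA 2.1.** *The function $\eta=S_\beta v$ has the following properties, with constants independent of $\beta$.*

1. $\|\eta\|_V\le C(\|v_Q\|_{2,Q}+\|v_\Omega\|+\|v_\Sigma\|_{q'})$.
2. $\|\eta\|_{\infty,Q}\le C_s(\|v_Q\|_{\infty,Q}+\|v_\Omega\|_{\infty,\Omega}+\|v_\Sigma\|_s)$ *for $s>n+1$.*
3. *If $v\ge0$, then $\eta\ge0$. If $v_Q=0$ and $v_\Sigma=0$, then $\|\eta\|_{\infty,Q}\le\|v_\Omega\|_{\infty,\Omega}$ and $\|\eta(T)\|_{\infty,\Omega}\le C\|v_\Omega\|$.*
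4. *If $n\le3$ and $v_\Omega=0$, then $\|\eta\|_4\le C\|v\|$.*

*Proof.* For the first assertion, test the equation with $\eta$ and use (2.2). The maximum principle gives $|\eta|\le S_0|v|$. This reduces the second and third assertions to standard facts about the Neumann problem, see [5], [13] and [8, Section 2.4].

For the last one we may assume that $v$ is bounded. Test with $|\eta|\eta$ and put $w=|\eta|^{3/2}$. Since $8/3\le q$, (2.2) gives

$$\|w\|_V^2\le C\|v\|\big(\|w\|_{8/3,Q}^{4/3}+\|w\|_{8/3}^{4/3}\big)\le C\|v\|\,\|w\|_V^{4/3}.$$

Hence $\|\eta\|_4=\|w\|_{8/3}^{2/3}\le C\|v\|$. □

We fix a feasible pair $(\bar y,\bar u)$ and an adjoint state $\bar p$, with $\bar y,\bar p$ bounded, which satisfy the first order conditions

$$
\begin{aligned}
&-\bar p_t-\Delta\bar p=0,\qquad \bar p(T)=y_T-\bar y(T),\qquad\partial_\nu\bar p+\bar p+\varphi'(\bar y)\bar p=a_y,\\
&\langle\kappa\bar u+a_u-\hat{\bar p},\,u-\bar u\rangle\ge0\qquad\text{for all }u\in U_{ad}.
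\end{aligned}\tag{2.3}
$$

Put $\bar\beta=1+\varphi'(\bar y)$, $\bar m=\bar p\,\varphi''(\bar y)$, $S=S_{\bar\beta}$, $R\xi=S(0,0,\xi)$, and

$$B(\eta_1,\eta_2)=\langle\eta_1(T),\eta_2(T)\rangle+\int_\Sigma\bar m\,\eta_1\eta_2 .$$

Our only further assumption is the second order sufficient condition of [3], which we need only on differences of admissible controls.

**(SSC)** There is $\delta>0$ such that $\kappa\|v\|^2+B(Sv,Sv)\ge\delta\|v\|^2$ for all $v\in U_{ad}-U_{ad}$.

Let $\pi=S^*(w,\zeta)$ solve $-\pi_t-\Delta\pi=0$, $\pi(T)=w$, $\partial_\nu\pi+\bar\beta\pi=\zeta$. Lemma 2.1 applies to $S^*$ by time reversal, and Green's formula reads

$$\langle\hat\pi,v\rangle=\langle w,(Sv)(T)\rangle+\int_\Sigma\zeta\,Sv\qquad\text{for all }v\in U_2. \tag{2.4}$$

**LEMMA 2.2.** *Let $\xi,\zeta\in L^\infty(\Sigma)$ and $v\in U_{ad}-\bar u$ satisfy*

$$\eta=Sv+R\xi,\qquad\pi=S^*(-\eta(T),\zeta-\bar m\eta),\qquad\kappa\|v\|^2\le\langle\hat\pi,v\rangle. \tag{2.5}$$

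*Then*

$$\|v\|+\|\eta\|_V+\|\pi\|_V\le C(\|\xi\|_{q'}+\|\zeta\|_{q'}). \tag{2.6}$$

*If $n\le3$ and $v_\Omega=0$, then also*

$$\|v\|+\|\eta\|_4+\|\pi\|_2\le C(\|\xi\|_2+\|\zeta\|_{4/3}). \tag{2.7}$$

*Proof.* By (2.4),

$$\langle\hat\pi,w\rangle=-B(\eta,Sw)+\int_\Sigma\zeta\,Sw\qquad\text{for all }w\in U_2. \tag{2.8}$$

Taking $w=v$ and using (SSC), we get $\delta\|v\|^2\le-B(R\xi,Sv)+\int_\Sigma\zeta\,Sv$. Now (2.6) follows from (2.2) and Lemma 2.1(1). With Lemma 2.1(4), the same inequality gives the bounds for $v$ and $\eta$ in (2.7), and the same bound for $\|\eta\|_V$. The bound for $\pi$ follows from (2.8) with $w=(0,0,\pi|_\Sigma)$. □

## 3. Augmented Lagrangian method

Fix $\alpha\ge0$. We use the reduced form of the ALSQP method given in [3, Theorem 5.1 and Remark 5.2]. A step depends only on the boundary functions $(y_k,z_k,p_k)\in L^\infty(\Sigma)^3$, so a *starting point* is such a triplet. On $\Sigma$ we set

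$$r_k=\varphi(y_k)-z_k,\qquad m_k=(p_k+\alpha r_k)\varphi''(y_k).$$

The pair $(y_{k+1},u_{k+1})$ is the solution of

$$\text{(QP}_k)\qquad\text{Minimize } f(y,u)+\frac12\int_\Sigma m_k(y-y_k)^2$$

subject to the constraints of (P), with $\varphi(y)$ replaced by $\varphi(y_k)+\varphi'(y_k)(y-y_k)$. Then

$$z_{k+1}=\varphi(y_k)+\varphi'(y_k)(y_{k+1}-y_k), \tag{3.1}$$

and $p_{k+1}$ is the adjoint state of (QP$_k$):

$$
\begin{aligned}
&-p_t-\Delta p=0,\quad p(T)=y_T-y_{k+1}(T),\quad\partial_\nu p+p+\varphi'(y_k)p=a_y-m_k(y_{k+1}-y_k),\\
&\langle\kappa u_{k+1}+a_u-\hat p_{k+1},\,u-u_{k+1}\rangle\ge0\qquad\text{for all }u\in U_{ad}.
\end{aligned}\tag{3.2}
$$

Put $\eta_k=y_k-\bar y$, $\pi_k=p_k-\bar p$, and $\omega_k=|\eta_k|+|\pi_k|+\alpha|r_k|$. We measure the errors by

$$
e_0=\|\eta_0\|_q+\|\pi_0\|_q,\qquad e_k=\|u_k-\bar u\|+\|\eta_k\|_V+\|\pi_k\|_V\quad(k\ge1),\qquad\rho_k=\|r_k\|_{q/2}^{1/2}.
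$$

Thus $\|\eta_k\|_q+\|\pi_k\|_q\le Ce_k$ for all $k$.

Subtract the state and adjoint equations of the reference point from those of (QP$_k$), and add the two variational inequalities. This shows that $(u_{k+1}-\bar u,\eta_{k+1},\pi_{k+1})$ satisfies (2.5) with

$$\xi_k=\varphi(\bar y)-\varphi(y_k)+\varphi'(y_k)\eta_k-(\varphi'(y_k)-\varphi'(\bar y))\eta_{k+1}$$

and $\zeta_k=\zeta_k^1+\zeta_k^2+\zeta_k^3+\zeta_k^4$, where

$$
\begin{aligned}
\zeta_k^1&=\bar p\,\big(\varphi'(\bar y)-\varphi'(y_k)+\varphi''(y_k)\eta_k\big),&\qquad\zeta_k^2&=\alpha r_k\varphi''(y_k)\eta_k,\\
\zeta_k^3&=\pi_k\varphi''(y_k)\eta_k,&\zeta_k^4&=-(\varphi'(y_k)-\varphi'(\bar y))\pi_{k+1}-(m_k-\bar m)\eta_{k+1}.
\end{aligned}
$$

By (A2), we have $|m_k-\bar m|\le C\omega_k$ and

$$
|\xi_k|\le C|\eta_k|(|\eta_k|+|\eta_{k+1}|),\qquad|\zeta_k|\le C\omega_k(|\eta_k|+|\eta_{k+1}|)+C|\eta_k||\pi_{k+1}|. \tag{3.3}
$$

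Interpolation with $L^\infty(\Sigma)$ gives, for $q/2\le s<\infty$,

$$\|r_k\|_s\le C\rho_k^{q/s},\qquad\|\omega_k\|_s\le C\big(e_k^{\min\{1,q/s\}}+\alpha\rho_k^{q/s}\big). \tag{3.4}$$

The constants here depend on the iterates only through a bound for $\|\eta_k\|_\infty+\|\pi_k\|_\infty+\|r_k\|_\infty$.

## 4. Convergence analysis

In this section (A1)–(A3), (2.3) and (SSC) are assumed.

**THEOREM 4.1.** *For $\alpha\ge0$ and $M>0$ there are $\varepsilon,C>0$ with the following property. Let*

$$\|\eta_0\|_\infty+\|\pi_0\|_\infty+\|r_0\|_\infty\le M,\qquad e_0+\rho_0\le\varepsilon .$$

*Then every problem (QP$_k$) is strictly convex and has a unique solution. The iterates are bounded in $L^\infty$ by $C$, and for all $k\ge0$*

$$e_{k+1}\le C\big(e_k^{\min\{1,\theta\}}+\alpha\rho_k^\theta\big)e_k,\qquad e_{k+1}\le\tfrac12e_k,\qquad\rho_{k+1}\le Ce_k. \tag{4.1}$$

*Proof.* Since $U_{ad}$ is bounded, Lemma 2.1(2) provides $K$ such that every solution of (2.5) satisfies

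$$\|\eta\|_{\infty,Q}+\|\pi\|_{\infty,Q}\le K(1+\|\xi\|_{n+2}+\|\zeta\|_{n+2}). \tag{4.2}$$

We may assume $M\ge2K$. Put $M'=M+2M^2\max\{|\varphi''(t)|:|t|\le\|\bar y\|_\infty+M\}$, and suppose that

$$\|\eta_k\|_\infty+\|\pi_k\|_\infty\le M,\qquad\|r_k\|_\infty\le M',\qquad e_k+\rho_k\le\varepsilon_1. \tag{4.3}$$

By (3.4), $\|\omega_k\|_{n+1}$ and $\|\omega_k\|_{n+2}$ are as small as we wish if $\varepsilon_1$ is small. The constants below do not depend on $\varepsilon_1$.

*Step 1. Solvability.* Let $S_k=S_{1+\varphi'(y_k)}$. Then

$$S_kv-Sv=R\big((\varphi'(\bar y)-\varphi'(y_k))S_kv\big).$$

Lemma 2.1(1) and Hölder's inequality with (2.1) give

$$\|S_kv-Sv\|_V\le C\|\omega_k\|_{n+1}\|v\|,\qquad\int_\Sigma|m_k-\bar m|(S_kv)^2\le C\|\omega_k\|_{n+1}\|v\|^2 .$$

The second derivative of the reduced objective of (QP$_k$) is $\kappa\|v\|^2+\|(S_kv)(T)\|^2+\int_\Sigma m_k(S_kv)^2$. By (SSC) it is at least $\frac\delta2\|v\|^2$ on $U_{ad}-U_{ad}$. Hence (QP$_k$) has a unique solution, and $y_{k+1},p_{k+1}$ are bounded by Lemma 2.1(2).

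*Step 2. Uniform bounds.* Let $N=\|\eta_{k+1}\|_{\infty,Q}+\|\pi_{k+1}\|_{\infty,Q}$. By (4.2) and (3.3),

$$N\le K+C\|\omega_k\|_{n+2}(M+N)\le K+\tfrac14(M+N).$$

Therefore $N\le M$. By (3.1) and Taylor's formula,

$$r_{k+1}=\tfrac12\varphi''(\tilde y)(\eta_{k+1}-\eta_k)^2\quad\text{with }\tilde y\text{ between }y_k\text{ and }y_{k+1}, \tag{4.4}$$

so that $\|r_{k+1}\|_\infty\le M'$.

*Step 3. Error estimate.* From (2.6), (3.3) and (2.1) we obtain $e_{k+1}\le C\|\omega_k\|_{n+1}(e_k+e_{k+1})$. We absorb the last term and apply (3.4) with $s=n+1$. This proves the first two estimates in (4.1). The third follows from (4.4).

In particular, $e_{k+1}+\rho_{k+1}\le(1+C)e_k$. With $\varepsilon=\varepsilon_1/(1+C)$, condition (4.3) holds for all $k$ by induction. □

Define

$$\lambda_0=\min\{2,1+\theta\},\qquad\lambda_\alpha=\tfrac12\big(1+\sqrt{1+4\theta}\big)\quad\text{for }\alpha>0 .$$

For $\alpha>0$ we have $\lambda_\alpha^2=\lambda_\alpha+\theta$ and $\lambda_\alpha\le\lambda_0$, with strict inequality if $n\ge2$.

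**COROLLARY 4.2.** *Let $\lambda=\lambda_\alpha$. There is $c>0$ with the following property. If the starting point satisfies the assumptions of Theorem 4.1, and $e_0\le c\gamma$, $\rho_0\le c\gamma^{1/\lambda}$ for some $\gamma\in(0,1)$, then*

$$e_k\le\gamma^{\lambda^k},\qquad\rho_k\le\gamma^{\lambda^{k-1}}\qquad\text{for all }k\ge0 .$$

*Proof.* Let $C\ge1$ be as in (4.1), and put $\theta_0=\min\{1,\theta\}$. Choose $c\le1/C$ with $C(c^{\theta_0}+\alpha(Cc)^\theta)\le1$. We have $1+\theta_0\ge\lambda$, and $1+\theta/\lambda=\lambda$ if $\alpha>0$. Hence the bounds $e_k\le c\gamma^{\lambda^k}$ and $\rho_k\le Cc\gamma^{\lambda^{k-1}}$ pass from $k$ to $k+1$ by (4.1). □

For $\alpha=0$ and $n\le2$, (4.1) even gives $e_{k+1}\le Ce_k^2$. The next result covers, in particular, the boundary control problem of [3] with an arbitrary admissible set.

**THEOREM 4.3.** *Let $n\le3$, and let all elements of $U_{ad}$ have the same component $u_\Omega$. Put*

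$$E_k=\|u_k-\bar u\|+\|\eta_k\|_4+\|\pi_k\|_2+\|r_k\|_2,$$

*omitting the first term for $k=0$. Under the assumptions of Theorem 4.1, with a possibly smaller $\varepsilon$, we have $E_k\to0$ and $E_{k+1}\le CE_k^2$ for all $k\ge0$.*

*Proof.* By Theorem 4.1 and interpolation, $E_k\to0$, and $\sup_kE_k$ is small if $\varepsilon$ is small. From (3.3), (4.4) and Hölder's inequality,

$$\|\xi_k\|_2+\|\zeta_k\|_{4/3}+\|r_{k+1}\|_2\le C(E_k^2+E_{k+1}^2).$$

By (2.7), the same bound holds for $E_{k+1}$. The term $CE_{k+1}^2$ can be absorbed. □

**REMARK 4.4.** The order $\lambda_0$ is recovered with the computable penalty $\alpha_k=\alpha\rho_k$. Indeed, the proof of Theorem 4.1 gives (4.1) with $\alpha\rho_k^{1+\theta}$ in place of $\alpha\rho_k^\theta$. The induction in Corollary 4.2 then works for $\lambda=\lambda_0$, because $(1+\theta)/\lambda_0\ge\theta_0$.

## 5. Example – Control of the initial temperature

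### 5.1. The problem

Let $n\ge2$, so that $\theta\le1$ and $q\le n+1$. The domain $\Omega$ and the numbers $T,\kappa$ are arbitrary as in (A1). We take

$$\varphi(y)=|y|^3y,\quad d=0,\quad a=1,\quad b=2,\quad y_T=2,\quad a_y=5,\quad a_u=(1,1,1).$$

Fix $x_0\in\Gamma$, let $D=3\operatorname{diam}\Omega$, and define

$$G(h)=\frac1{h^{n/2}\log(D/h)},\qquad g(x)=G(|x-x_0|).$$

The function $G$ is decreasing on $(0,\operatorname{diam}\Omega]$. The weight $g$ is positive, unbounded, and belongs to $L^2(\Omega)$. We identify $v\in L^2(\Omega)$ with $(0,v,0)$ and set

$$U_{ad}=\Big\{u\in L^\infty(\Omega):\ |u|\le\tfrac12,\ \int_\Omega g\,u=0\Big\}.$$

Then $\bar y=1$, $\bar u=0$, $\bar p=1$ satisfy (2.3), with $\bar\beta=5$ and $\bar m=12$. Since $B$ is nonnegative, (SSC) holds on all of $U_2$ with $\delta=\kappa$.

**THEOREM 5.1.** *Suppose that $\alpha>0$ and $n\ge2$, or that $\alpha=0$ and $n\ge3$. Let $\lambda=\lambda_\alpha$ and $\tau\in(0,1)$. Every neighbourhood of $(\bar y,\varphi(\bar y),\bar p)$ in $L^\infty(\Sigma)^3$ contains a nonempty open set of starting points for which the method is well defined and, with some $\gamma\in(0,1)$,*

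$$\gamma^{\lambda^k}\le\|u_k-\bar u\|\le e_k\le\gamma^{(1-\tau)\lambda^k},\qquad\|u_k-\bar u\|_{\infty,\Omega}=\tfrac12\qquad\text{for all }k\ge1 .$$

### 5.2. Auxiliary results

Write $\Omega(h)=\{x\in\Omega:|x-x_0|<h\}$. For small $h$ we have $|\Omega(h)|\ge ch^n$.

**LEMMA 5.2.** *For all sufficiently small $h>0$ there is a set $\Sigma(h)\subset\Sigma$ with $ch^{n+1}\le|\Sigma(h)|\le Ch^{n+1}$ and the following property. If $v\in L^2(\Omega)$ is nonnegative and $v\ge1$ on $\Omega(h)$, then $Sv\ge\frac12$ on $\Sigma(h)$.*

*Proof.* Let $\chi$ be smooth and radial, supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ on the ball of radius $\frac12$. Put $\chi_h(x)=\chi((x-x_0)/h)$. Then $Sv\ge S\chi_h$ and

$$S\chi_h-\chi_h=S(\Delta\chi_h,\,0,\,-\partial_\nu\chi_h-5\chi_h).$$

We have $|\Delta\chi_h|\le Ch^{-2}$. Moreover $|\partial_\nu\chi_h|\le C$, because $\chi$ is radial and $|(x-x_0)\cdot\nu(x)|\le C|x-x_0|^2$ on $\Gamma$.

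By comparison, $S(1,0,0)\le t$. Lemma 2.1(2), applied to boundary data cut off after time $t$, gives $(R1)(t)\le Ct^{1/(n+2)}$. Therefore

$$Sv\ge\chi_h-Ct/h^2-Ct^{1/(n+2)}.$$

It suffices to take $\Sigma(h)=\{x\in\Gamma:|x-x_0|<h/2\}\times(0,c_0h^2)$ with a small $c_0$. □

In the next two lemmas, the starting point satisfies the assumptions of Theorem 4.1 with $M=1$. We denote by $\Pi$ the pointwise projection onto $[-\frac12,\frac12]$.

**LEMMA 5.3.** *For all $k\ge0$ there is $\mu_{k+1}\in\mathbb R$ such that*

$$u_{k+1}=\Pi\big(\pi_{k+1}(0)/\kappa+\mu_{k+1}g\big). \tag{5.1}$$

*For every $\theta'\in(0,\theta)$,*

$$
\|\pi_{k+1}\|_{\infty,Q}+\|u_{k+1}-\Pi(\mu_{k+1}g)\|_{\infty,\Omega}+\|\eta_{k+1}-S\Pi(\mu_{k+1}g)\|_{\infty,Q}\le C_{\theta'}\,e_k^{\theta'}. \tag{5.2}
$$

*Proof.* By (3.2), $u_{k+1}$ is the $L^2$ projection of $w=\pi_{k+1}(0)/\kappa$ onto $U_{ad}$. The function $\mu\mapsto\langle g,\Pi(w+\mu g)\rangle$ is continuous and has limits of opposite signs at $\pm\infty$, so it has a zero. At this zero, $\Pi(w+\mu g)$ satisfies the variational inequality of the projection. This proves (5.1).

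Let $s=q/\theta'>n+1$. By (3.3), the uniform bounds and interpolation,

$$\|\xi_k\|_s+\|\zeta_k\|_s+\|\eta_{k+1}\|_s\le Ce_k^{\theta'}.$$

Lemma 2.1(2) yields $\|\eta_{k+1}-Su_{k+1}\|_{\infty,Q}=\|R\xi_k\|_{\infty,Q}\le Ce_k^{\theta'}$. Together with Lemma 2.1(3), this gives $\|\eta_{k+1}(T)\|_{\infty,\Omega}\le Ce_k^{\theta'}$. The adjoint equation in (2.5) now gives the bound for $\pi_{k+1}$. The other two bounds follow from (5.1) and Lemma 2.1(3). □

The next lemma shows that the multiplier $\mu_{k+1}$ detects the most concentrated part of $\zeta_k$.

**LEMMA 5.4.** *There is $\tilde\theta>\theta$ such that, whenever $\|\pi_{k+1}\|_{\infty,Q}\le\kappa/2$,*

$$\Big|\int_\Sigma\zeta_k\,Sg\Big|\le C\Big(|\mu_{k+1}|+e_k^{1+\min\{1,\tilde\theta\}}+\alpha\rho_k^{\tilde\theta}e_k\Big). \tag{5.3}$$

*Proof.* By the Lax–Milgram lemma, there is $\tilde g\in L^2(\Omega)$ with

$$\kappa\langle\tilde g,w\rangle+B(S\tilde g,Sw)=\kappa\langle g,w\rangle\qquad\text{for all }w\in L^2(\Omega). \tag{5.4}$$

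Let $\psi=S^*((S\tilde g)(T),12S\tilde g)$. By (2.4), $\tilde g=g-\psi(0)/\kappa$ and $B(S\tilde g,R\xi)=\int_\Sigma\psi\,\xi$.

Since $|\pi_{k+1}(0)/\kappa|\le\frac12$, (5.1) can be written as

$$\kappa u_{k+1}=\pi_{k+1}(0)+\kappa\mu_{k+1}\vartheta g$$

with a function $0\le\vartheta\le1$. Multiply this identity by $\tilde g$, and use (2.8), (5.4) and $\langle g,u_{k+1}\rangle=0$. We find

$$\int_\Sigma\zeta_k\,Sg=-\kappa\mu_{k+1}\langle\vartheta g,\tilde g\rangle+\int_\Sigma\psi\,\xi_k+\frac1\kappa\int_\Sigma\zeta_k\,S(\psi(0)). \tag{5.5}$$

We claim that $\psi$ and $S(\psi(0))$ belong to $L^{q(1+\theta)}(\Sigma)$. Consider the map $(v_\Omega,v_\Sigma)\mapsto(\eta(T),\eta|_\Sigma)$, where $\eta=S(0,v_\Omega,v_\Sigma)$. By Lemma 2.1, it is bounded from $L^2\times L^{q'}$ to $L^2\times L^q$, and from $L^\infty\times L^\infty$ to itself. Since $q=q'(1+\theta)$, the Riesz–Thorin theorem, applied componentwise, shows that it maps

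$$L^{2(1+\theta)}(\Omega)\times L^q(\Sigma)\quad\text{into}\quad L^{2(1+\theta)}(\Omega)\times L^{q(1+\theta)}(\Sigma).$$

The same holds for $S^*$. As $(S\tilde g)(T)\in L^\infty(\Omega)$ and $S\tilde g\in L^q(\Sigma)$, the claim follows.

By (2.1), we can choose $s\in[q/2,n+1)$ such that $\frac1s+\frac1q+\frac1{q(1+\theta)}\le1$. By (3.3), the last two terms of (5.5) are then bounded by $C\|\omega_k\|_se_k$. Now (3.4) gives (5.3) with $\tilde\theta=q/s$. □

### 5.3. Proof of Theorem 5.1

It is enough to consider small $\tau$. We fix $\tau$ first, and then a large number $L$. All constants are independent of $k$ and $L$. The proof has five steps.

*Step 1. Scales.* For $k\ge-1$ put

$$\ell_k=L\lambda^k,\quad\gamma_k=e^{-\ell_k},\quad A_k=\gamma_ke^{\sqrt{\ell_k}},\quad h_k=A_k^\theta,\quad\Sigma_k=\Sigma(h_k).$$

Then $\gamma_{k+1}=\gamma_k^\lambda$. For large $L$, the sequence $h_k$ decreases and

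$$cA_k^{q}\le|\Sigma_k|\le CA_k^{q},\qquad c/\ell_k\le A_kG(h_k)\le C/\ell_k\le\tfrac12 .$$

For $k\ge0$ define

$$g_k=A_k\min\{g,G(h_k)\},\qquad\varepsilon_k=\gamma_{k-1}^{\theta-2\tau}.$$

By Lemma 5.2, for $j\in\{k-1,k\}$,

$$Sg\ge\frac c{A_j\ell_k},\qquad Sg_k\ge\frac{cA_k}{A_j\ell_k}\qquad\text{on }\Sigma_j. \tag{5.6}$$

*Step 2. Starting points and induction hypothesis.* We take the open set of starting points defined by

$$\|\eta_0-Sg_0\|_\infty<\gamma_0^2,\qquad\|\pi_0\|_\infty<\gamma_0^2,\qquad\|r_0-L^{-2}\mathbf 1_{\Sigma_{-1}}-\gamma_0^2\|_\infty<\gamma_0^2 .$$

These points lie within $C/L$ of the solution in $L^\infty(\Sigma)^3$, and they satisfy $e_0\le CA_0$ and $\rho_0\le CA_{-1}$. For large $L$, Theorem 4.1 and Corollary 4.2 apply and give

$$e_k\le\gamma_k^{1-\tau},\qquad\rho_k\le\gamma_{k-1}^{1-\tau}. \tag{5.7}$$

Choose $\theta'=\theta-\tau/2$ in Lemma 5.3. The right hand side of (5.2) is at most $C\gamma_k^{\theta-3\tau/2}$, hence at most $\varepsilon_{k+1}$. Moreover $\varepsilon_{k+1}\le\min\{\frac14,\frac\kappa2\}$ for large $L$, so Lemma 5.4 applies at every step.

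We prove by induction that, with some sign $\sigma_k=\pm1$,

$$
\begin{aligned}
&\sigma_k\eta_k\ge Sg_k-\varepsilon_k,\quad|\eta_k|\le\tfrac34,\quad|\pi_k|\le\varepsilon_k,\quad r_k\ge0\quad\text{on }\Sigma,\\
&\int_{\Sigma_{k-1}}r_k\ge\ell_k^{-3}|\Sigma_{k-1}|.
\end{aligned}\tag{5.8}
$$

This holds for $k=0$. Assume it for some $k$. Then $\frac14\le y_k\le\frac74$ on $\Sigma$, and (5.6) gives

$$|\eta_k|\ge c/\ell_k\qquad\text{on }\Sigma_k. \tag{5.9}$$

*Step 3. Lower bound for the multiplier.* We show that $|\mu_{k+1}|\ge A_{k+1}$.

Call a quantity *negligible* if it is bounded by $C\gamma_k^{\lambda'}$ with a fixed $\lambda'>\lambda$. Through (5.7), each error term below is bounded by a power of $\gamma_k$ whose exponent depends continuously on $\tau$. It therefore suffices to check that this exponent exceeds $\lambda$ at $\tau=0$, and we list the exponents for $\tau=0$. Recall that either $\alpha=0$ and $\lambda=1+\theta<2$, or $\alpha>0$ and $\lambda=1+\theta/\lambda<1+\theta$.

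The two remainders in (5.3) have the exponents $1+\min\{1,\tilde\theta\}$ and, if $\alpha>0$, $1+\tilde\theta/\lambda$. Both are negligible. Since $Sg\in L^q(\Sigma)$, (2.1) and interpolation give

$$\Big|\int_\Sigma\zeta_k^3\,Sg\Big|\le C\|\pi_k\|_{n+1}e_k\le C\varepsilon_k^{1-\theta}e_k^{1+\theta},\qquad\Big|\int_\Sigma\zeta_k^4\,Sg\Big|\le C\|\omega_k\|_{n+1}e_{k+1}.$$

The exponents are $1+\theta+\theta(1-\theta)/\lambda$ and at least $\lambda+\theta/\lambda$. These terms are negligible as well. It remains to consider

$$\zeta_k^1=12\eta_k^2+8\eta_k^3\ge6\eta_k^2,\qquad\zeta_k^2=12\alpha y_k^2r_k\eta_k .$$

• *The case $\alpha=0$.* Here $\zeta_k^2=0$. Since $Sg\ge0$, (5.6) and (5.9) yield

$$\int_\Sigma\zeta_k^1\,Sg\ge c\,\ell_k^{-3}A_k^{-1}|\Sigma_k|\ge c\,\ell_k^{-3}A_k^{1+\theta}=c\,\ell_k^{-3}A_{k+1}\exp\big((\lambda-\sqrt\lambda)\sqrt{\ell_k}\big).$$

• *The case $\alpha>0$.* Now $|\int_\Sigma\zeta_k^1\,Sg|\le Ce_k^{1+\theta}$ is negligible. By (5.8),

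$$\sigma_k\int_\Sigma\zeta_k^2\,Sg\ge c\int_{\Sigma_{k-1}}r_k\,Sg_k\,Sg-C\varepsilon_k\|r_k\|_{q'} .$$

As $q'\ge q/2$, (3.4) bounds the last term by $C\varepsilon_k\rho_k^{1+\theta}$. Its exponent is $(1+2\theta)/\lambda$. This exceeds $\lambda$, because $\lambda^2=\lambda+\theta<1+2\theta$. By (5.6) and (5.8), the first term is at least

$$c\,\ell_k^{-5}A_kA_{k-1}^\theta=c\,\ell_k^{-5}A_{k+1}\exp\big((\theta+\sqrt\lambda-\lambda)\sqrt{\ell_{k-1}}\big).$$

The coefficient in the exponential is positive, since $\lambda-\sqrt\lambda<\lambda^2-\lambda=\theta$.

In both cases, the main term exceeds any prescribed multiple of $A_{k+1}$ if $L$ is large, uniformly in $k$. The negligible terms are then smaller than $\gamma_{k+1}\le A_{k+1}$. Hence (5.3) gives $|\mu_{k+1}|\ge A_{k+1}$.

*Step 4. Completion of the induction.* Let $\sigma_{k+1}$ be the sign of $\mu_{k+1}$. Then

$$\tfrac12\ge\sigma_{k+1}\Pi(\mu_{k+1}g)=\min\{\tfrac12,|\mu_{k+1}|g\}\ge g_{k+1}. \tag{5.10}$$

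Together with (5.2) and Lemma 2.1(3), this proves the three inequalities for $\eta_{k+1}$ and $\pi_{k+1}$ in (5.8).

Since $\varphi''\ge\frac34$ on $[\frac14,\frac74]$, (4.4) gives $r_{k+1}\ge0$ and $r_{k+1}\ge\frac38(\frac12\eta_k^2-\eta_{k+1}^2)$. By Hölder's inequality and (5.7), the mean value of $\eta_{k+1}^2$ over $\Sigma_k$ is at most

$$|\Sigma_k|^{-2/q}\|\eta_{k+1}\|_q^2\le CA_k^{-2}e_{k+1}^2\le C\gamma_k^{2(\lambda(1-\tau)-1)}.$$

The exponent is positive for small $\tau$. In view of (5.9), the mean value of $r_{k+1}$ over $\Sigma_k$ is thus at least $c\,\ell_k^{-2}\ge\ell_{k+1}^{-3}$. This proves (5.8) for $k+1$.

*Step 5. Conclusion.* Let $k\ge1$. By (5.2) and (5.10), we have $|u_k|\ge A_kG(h_k)-\varepsilon_k\ge c/\ell_k$ on $\Omega(h_k)$. Since $|\Omega(h_k)|\ge cA_k^2$, it follows that

$$\|u_k\|\ge cA_k/\ell_k\ge\gamma_k .$$

With (5.7), this is the two-sided estimate for $\gamma=e^{-L}$. Finally, $\mu_k\ne0$ and $g$ is unbounded, so (5.1) implies $\|u_k\|_{\infty,\Omega}=\frac12$. □

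**REMARK 5.5.** The state $y_0=1+Sg_0$ used above has $\|y_0(0)-1\|_{\infty,\Omega}+\|\partial_\nu y_0\|_\infty\le C/L$. Our starting points can therefore be taken arbitrarily close to the solution in the Banach space norm of [3]. Since $\|u_k-\bar u\|_{\infty,\Omega}=\frac12$ for all $k\ge1$, the iterates do not converge in that norm. Thus strong regularity cannot be omitted from [3, Theorem 5.12].

**REMARK 5.6.** Theorem 4.3 also covers problems that are not strongly regular. Keep the data of Section 5.1, but admit the boundary controls with $|u|\le\frac12$ and $\int_\Sigma g\,u=0$, where now $0<g\in L^2(\Sigma)\setminus L^\infty(\Sigma)$. Let $H$ be the operator in $L^2(\Sigma)$ associated with the form $\kappa\int_\Sigma vw+B(Rv,Rw)$. It is injective and maps $L^\infty(\Sigma)$ into itself.

For $\varepsilon>0$, let $v\in U_{ad}$ solve the linearized optimality system with the bounded perturbation $\varepsilon H1$, that is,

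$$\int_\Sigma(Hv-\varepsilon H1)(w-v)\ge0\qquad\text{for all }w\in U_{ad}.$$

If $\|v\|_\infty<\frac12$, then $H(v-\varepsilon)$ is a bounded multiple of $g$, hence zero. This gives $v=\varepsilon$, which is not admissible. So $\|v\|_\infty=\frac12$ for every $\varepsilon>0$, and Lipschitz stability in $L^\infty$ fails.
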